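# An integral test for fixed points of closed-valued mappings satisfying condition (E) in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued self-mappings of a bounded closed convex subset of a real Hilbert space that have closed values and satisfy $\mathfrak h(Tx,Ty)\le\|x-y\|+\omega(dist(x,Tx))$, where $\omega(t)/t$ is nondecreasing. Condition (E) is the case $\omega(t)=\mu t$. If the values are compact, the existence of approximate fixed points implies that of a fixed point. We prove that for closed values, in infinite dimensions, this implication holds if and only if $\int_0^1\omega(t)^2t^{-5}\,dt<\infty$. When the integral diverges, we construct a counterexample on the unit ball, with nonconvex values and Lipschitz constant arbitrarily close to one. In particular, the implication fails under condition (E) for every $\mu>0$. A second example shows that a convergence theorem of Vahidi, stated for closed bounded values, fails for a nonexpansive mapping whose values are balls.

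*Keywords:* Set-valued mapping, condition (E), noncompact values, fixed point, viscosity method.

*2020 MSC:* 47H04, 47H09, 47H10.

## 1. Introduction

For a subset $C$ of a real Hilbert space $\mathcal H$, write $CB(C)$ for the family of its nonempty closed bounded subsets and $K(C)$ for the family of its nonempty compact subsets. Let $\mathfrak h$ be the Hausdorff metric. Given $T:C\to CB(C)$, put
$$d_T(x)=dist(x,Tx),\qquad F(T)=\{x\in C:x\in Tx\}.$$
We say that $T$ *has approximate fixed points* if $\inf_{x\in C}d_T(x)=0$.

García-Falset, Llorens-Fuster and Suzuki [7] introduced condition (E) for single-valued mappings, and Abkar and Eslamian [1] adapted it to set-valued ones. In the form used by Vahidi [16], it requires that, for some $\mu>0$,
$$\mathfrak h(Tx,Ty)\le\|x-y\|+\mu\,d_T(x),\qquad x,y\in C.$$
We measure the size of the last term as follows.

**Definition 1.1.** A *gauge* is a function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nondecreasing on $(0,\infty)$. A mapping $T$ satisfies *condition $(E_\omega)$* if
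$$\mathfrak h(Tx,Ty)\le\|x-y\|+\omega(d_T(x)),\qquad x,y\in C.$$

The zero gauge gives the nonexpansive mappings. On a bounded set, every condition $(E_\omega)$ implies condition (E).

Nadler's theorem on set-valued contractions [13] needs only closed bounded values. The classical theorems on nonexpansive mappings, due to Markin [12], Lami Dozo [9] and Lim [10], assume compact values. The role of compactness is an old question; see [5, 15, 17] for problems and surveys in this area. The recent theorem for reflexive spaces in [14] concerns single-valued mappings.

Under condition (E), the basic tool is the demiclosedness principle of Abkar and Eslamian [2], recalled in Lemma 2.1. It also assumes compact values. It gives a fixed point whenever $C$ is bounded, closed and convex and $T$ has approximate fixed points. Vahidi [16] uses the same principle to study an extragradient viscosity scheme. His main theorem assumes values in $K(C)$, whereas his Theorem 4.1 is stated for values in $CB(C)$. This leads us to ask how much of condition (E) can be retained when the values are only closed.

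For the existence of fixed points we give an exact answer. Set
$$I(\omega)=\int_0^1\frac{\omega(t)^2}{t^5}\,dt .$$
If $I(\omega)=\infty$ and $\mathcal H$ is infinite-dimensional, there is a closed-valued self-mapping of the unit ball that satisfies $(E_\omega)$ and has approximate fixed points, but has no fixed point (Theorem 3.1). If $I(\omega)<\infty$, no bounded closed convex set carries such a mapping (Theorem 3.2). Thus even a quadratic error term is too large, and the gauge $t^2\log^{-a}(e+1/t)$ is admissible exactly when $a>1/2$.

For the convergence of the viscosity scheme, no gauge is small enough. In Section 4 we give a nonexpansive counterexample to [16, Theorem 4.1].

Our proofs regard $x$ as a pursuer and $y\in Tx$ as an evader, as in the lion and man problem [11]. Confining an evader by a Lyapunov function is familiar in pursuit games; see Dorothy, Maity, Shishika and Von Moll [6] for the case of a faster pursuer. Here the evader is slightly faster, and $I(\omega)$ measures the total drift that this advantage allows. The use of a bounded closed ray to remove fixed points goes back to Klee [8], and the generic choice of a centre in Theorem 3.2 rests on Asplund's theorem [3].

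## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence and $P_C$ for the metric projection onto a closed convex set $C$. The first lemma is recalled only for comparison.

**Lemma 2.1** ([2]; see [16, Lemma 2.8]). *Suppose that $C\subset\mathcal H$ is closed and convex and that $T:C\to K(C)$ satisfies condition (E). If $x_n\in C$, $x_n\rightharpoonup x$ and $d_T(x_n)\to0$, then $x\in Tx$.*

The next lemma is a standard consequence of [3].

**Lemma 2.2.** *Let $G$ be a nonempty set, and let $a:G\to\mathcal H$ and $\psi:G\to\mathbb R$ be bounded. Put $\Phi_u(s)=\frac12\|u-a(s)\|^2+\psi(s)$. There is a dense set of $u\in\mathcal H$ for which $\{a(s_j)\}$ converges in norm whenever $\Phi_u(s_j)\to\inf_G\Phi_u$.*

*Proof.* The function
$$f(u)=\tfrac12\|u\|^2-\inf_G\Phi_u=\sup_{s\in G}\left\{\langle u,a(s)\rangle-\tfrac12\|a(s)\|^2-\psi(s)\right\}$$
is convex and Lipschitz. A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set [3]. Let $u$ be a point of this set.

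If $\Phi_u(s)\le\inf_G\Phi_u+\eta$, then $\langle w,a(s)\rangle\le f(u+w)-f(u)+\eta$ for all $w$. Hence $r\|a(s)-\nabla f(u)\|\le o(r)+\eta$ as $r\downarrow0$, where $o(r)$ does not depend on $s$. It follows that $a(s_j)\to\nabla f(u)$. □

**Lemma 2.3.** *Let $\|\nu\|=1$ and $\|e\|<1$. Put $r=\|\nu+e\|$ and $\nu'=(\nu+e)/r$. Then*
$$0\le r-1-\langle\nu,e\rangle\le\tfrac12\|e\|^2,\qquad\|\nu'-\nu\|\le2\|e\|,$$
$$\|\nu'-\nu-e+\langle\nu,e\rangle\nu\|\le\tfrac52\|e\|^2 .$$

*Proof.* The first assertion follows from $\langle\nu,\nu+e\rangle\le r\le(1+r^2)/2$. The second follows from $\nu'-\nu=e-(r-1)\nu'$. The vector in the third equals $\langle\nu,e\rangle(\nu-\nu')-(r-1-\langle\nu,e\rangle)\nu'$. □

**Lemma 2.4.** *Let $\omega$ be a gauge with $I(\omega)=\infty$. There are integers $N_k\ge400$ and numbers $r_k>0$, $k\ge1$, with $r_1$ as small as desired, such that*

(i) $\sum_kN_k^{-2}=\infty$;

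(ii) $r_{k+1}\le r_k/16$ *and* $r_k\le1/(2000N_k^4)$;

(iii) $\omega(t)\ge32r_kt$ *for all* $t\ge N_kr_k/64$.

*Proof.* Put $\varphi(t)=\omega(t)/t$. This function is nondecreasing and not identically zero. So, for every large $j$, there is a least integer $N(j)\ge400$ with
$$\varphi\big(N(j)16^{-j}/64\big)\ge32\cdot16^{-j}.$$

We claim that $\sum_jN(j)^{-2}=\infty$. Suppose not. Then $N(j)>400$ for all $j\ge j_0$, for some $j_0$. By minimality, $t_j=(N(j)-1)16^{-j}/64$ satisfies $\varphi(t_j)<32\cdot16^{-j}$. The set
$$D_j=\{t>0:32\cdot16^{-j}\le\varphi(t)<512\cdot16^{-j}\}$$
therefore lies in $(t_j,\infty)$, and
$$\int_{D_j}\frac{\varphi(t)^2}{t^3}\,dt\le\frac{(512\cdot16^{-j})^2}{2t_j^2}=\frac{(512\cdot64)^2}{2(N(j)-1)^2}.$$
The sets $D_j$, $j>j_0$, cover $\{t\le t_{j_0}:\varphi(t)>0\}$. Hence $I(\omega)<\infty$, a contradiction.

Discard the indices $j$ with $16^{-j}>1/(2000N(j)^4)$. They satisfy $N(j)^{-2}\le45\cdot4^{-j}$, so the remaining series still diverges. We may also discard any finite number of indices. Enumerate the remaining pairs $(N(j),16^{-j})$ as $(N_k,r_k)$. □

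## 3. The counterexample and the integral test

We begin with the construction.

**Theorem 3.1.** *Let $B$ be the closed unit ball of an infinite-dimensional real Hilbert space $\mathcal H$, let $\omega$ be a gauge with $I(\omega)=\infty$, and let $\varepsilon>0$. There is a mapping $T:B\to CB(B)$ such that*

(i) *$T$ satisfies $(E_\omega)$;*

(ii) *$\mathfrak h(Tx,Ty)\le(1+\varepsilon)\|x-y\|$ for all $x,y\in B$;*

(iii) *$T$ has approximate fixed points, but $F(T)=\emptyset$.*

*Proof.* We construct a closed set $M\subset2B$ and a fixed-point-free mapping $T:\mathcal H\to CB(M)$ that satisfies (i) and (ii) on $\mathcal H$, with $\inf_Md_T=0$. This suffices: apply the construction to the gauge $2\omega(t/2)$, and take $x\mapsto\frac12T(2x)$.

The set $M$ is a stack of circles joined by sine waves, and $Tx$ is obtained from $M$ by removing short arcs near $x$. A point chased far enough along $M$, in either direction, climbs to the next circle.

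Take $N_k,r_k$ from Lemma 2.4, with $r_1$ so small that
$$4\sqrt{7r_1}\le\tfrac12,\qquad\big(1-4\sqrt{7r_1}\big)^{-1}\le1+\varepsilon. \tag{3.1}$$

*Step 1. The set $M$.* Choose orthonormal vectors $b_1,b_2,e_1,e_2,\dots$ and put $\zeta(\vartheta)=b_1\cos\vartheta+b_2\sin\vartheta$. Let $c:[0,\infty)\to\mathcal H$ be the unit-speed polygon with successive vertices
$$e_1,\quad e_1+e_2,\quad e_2,\quad e_2+e_3,\quad e_3,\quad\dots$$
Its sides have length one. Adjacent sides are orthogonal, and nonadjacent sides are at distance at least one.

Split the indices $k$ into consecutive finite blocks on each of which $\sum1/(2N_k^2)\in[1,2]$. Rescale the terms of each block so that their sum is one. This gives numbers $a_k$ and $s_k=\sum_{j<k}a_j$ such that
$$\frac1{4N_k^2}\le a_k\le\frac1{2N_k^2},\qquad s_k\to\infty,$$
and $c([s_k,s_{k+1}])$ lies in a single side. Let $u_k$ be the unit direction of that side.

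Put $f_k(\vartheta)=a_k\sin^2(N_k\vartheta)$. Then
$$|f_k'|\le\frac1{2N_k},\qquad f_k''=2N_k^2(a_k-2f_k),\qquad|f_k''|\le1. \tag{3.2}$$
For each $j=0,\dots,2N_k-1$, define an *arc of level $k$* by
$$\Gamma(\vartheta)=\zeta(\vartheta)+c(s_k)+\psi(\vartheta)u_k,\qquad\left(j-\tfrac12\right)\frac{\pi}{N_k}\le\vartheta\le\left(j+\tfrac32\right)\frac{\pi}{N_k}.$$
Here $\psi=0$ on the *flat part* $[j\pi/N_k,(j+1)\pi/N_k]$, and $\psi=f_k$ elsewhere. The arc is $C^1$ and piecewise $C^2$.

Let $\gamma:[-L_k,L_k]\to\mathcal H$ be its parametrization by arc length, in the direction of increasing $\vartheta$. We have
$$\pi/N_k\le L_k\le4/N_k\le1/100,$$
and the flat part lies in $|t|\le L_k/2$.

Both endpoints of the arc lie on the circle $\zeta(\mathbb R)+c(s_{k+1})$, and the arc is tangent to this circle there. The flat parts of the arcs of level $k+1$ cover this circle. Consequently:

(∗) *Each endpoint of an arc of level $k$ lies in the flat part of an arc of level $k+1$, and the two arcs have the same unit tangent there.*

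Let $M$ be the union of all the arcs. Then $M\subset2B$. Only finitely many arcs lie over each side of the polygon. Hence the family of arcs is locally finite, and $M$ is closed.

*Step 2. A curvature estimate.* Let $\gamma$ have level $k$, let $t$ be a parameter near which $\gamma$ is $C^2$, and let $w=x-\gamma(t)$ satisfy $\|w\|<a_k/4$. We show that
$$\langle w,\gamma''(t)\rangle\le4\,dist(x,M)+2\|w\|^2+2|\langle w,\gamma'(t)\rangle|. \tag{3.3}$$

Write $y=\gamma(t)=\Gamma(\vartheta)$. Take any $q\in M$ with $\|x-q\|\le\|w\|$, so that $\|q-y\|\le2\|w\|<a_k/2$. We can write $q=\zeta(\vartheta+\alpha)+c(s)$ with $|\alpha|\le\pi/2$. Put
$$\kappa=\langle q-y,u_k\rangle,\qquad\chi=\langle q-y,\gamma'(t)\rangle,\qquad V=\sqrt{1+\psi'(\vartheta)^2}\in[1,2].$$
Since $V\gamma'=\Gamma'$ and $V^2\gamma''=\Gamma''-\langle\Gamma'',\gamma'\rangle\gamma'$, we have $\|\gamma''\|\le\sqrt2$ and
$$V\chi=\sin\alpha+\psi'\kappa,\qquad V^2\langle q-y,\gamma''\rangle=1-\cos\alpha+\psi''\kappa-\psi'\psi''\chi/V. \tag{3.4}$$

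We claim that $\psi''\kappa\le|\chi|$. We may assume that $\psi''\kappa>0$, so $y$ is not in the flat part. By (3.2), $\kappa$ has the sign of $a_k/2-f_k(\vartheta)$. Since $|\kappa|<a_k/2$,
$$\langle c(s)-c(s_k),u_k\rangle=f_k(\vartheta)+\kappa\in(0,a_k).$$
The point $c(s)$ lies on the side containing $c([s_k,s_{k+1}])$ or on an adjacent side. Adjacent sides are orthogonal to $u_k$, so the last display forces $s\in(s_k,s_{k+1})$.

Thus $q$ lies on the sine wave of level $k$, and $\kappa=f_k(\vartheta+\alpha)-f_k(\vartheta)$. By (3.2) and (3.4),
$$N_k|\kappa|\le|\alpha|/2\le|\sin\alpha|\le2|\chi|+|\kappa|.$$
This gives $|\kappa|\le|\chi|$ and proves the claim.

Now $1-\cos\alpha\le\frac12\|q-y\|^2\le2\|w\|^2$, so (3.4) yields
$$\langle q-y,\gamma''\rangle\le2\|w\|^2+2|\chi|.$$
Also $|\chi|\le|\langle w,\gamma'\rangle|+\|x-q\|$ and $\langle x-q,\gamma''\rangle\le\sqrt2\|x-q\|$. Adding these estimates and taking the infimum over $q$ proves (3.3).

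*Step 3. The mapping $T$.* Put $\lambda_k=r_k/L_k$. For an arc $\gamma$ of level $k$, $|t|\le L_k$ and $x\in\mathcal H$, define
$$p_\gamma^\pm(t,x)=1+2r_k\mp\lambda_kt-\|x-\gamma(t)\mp\gamma'(t)\|,\qquad p_\gamma=\min\{p_\gamma^+,p_\gamma^-\}.$$
These functions are $1$-Lipschitz in $x$ and Lipschitz in $t$. Set
$$Tx=\bigcup_\gamma\{\gamma(t):p_\gamma(t,x)\le0\},$$
where the union runs over all arcs of all levels. By local finiteness, $Tx$ is closed.

Since $2r_k\mp\lambda_kt\in[r_k,3r_k]$, we have $p_\gamma(t,\gamma(t))\ge r_k>0$. Hence $x\notin Tx$ for every $x$. The triangle inequality also gives
$$p_\gamma^++p_\gamma^-\le4r_k. \tag{3.5}$$

Fix $x$, and put
$$m=dist(x,M),\qquad\beta_k=\max\{4m-\lambda_k/2,\,0\}.$$
Suppose that $p_\gamma(t,x)>0$, and let $w=x-\gamma(t)$. Then $\|w\mp\gamma'(t)\|<1+3r_k$ for both signs, whence
$$\|w\|^2+2|\langle w,\gamma'(t)\rangle|\le7r_k. \tag{3.6}$$
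In particular, $\beta_k\le4m\le4\sqrt{7r_k}\le1/2$. By Lemma 2.4(ii), $7r_k<a_k^2/16$. So (3.3) applies and gives $\langle w,\gamma''\rangle\le4m+14r_k$.

Therefore, at all but finitely many such $t$,
$$\frac d{dt}\|w-\gamma'\|=\frac{1-\langle w,\gamma'\rangle-\langle w,\gamma''\rangle}{\|w-\gamma'\|}\ge\frac{1-4m-18r_k}{1+3r_k}\ge1-4m-21r_k.$$
The same lower bound holds for $-\frac d{dt}\|w+\gamma'\|$. Since $21r_k=21L_k\lambda_k\le\lambda_k/2$, we obtain
$$\pm\frac d{dt}p_\gamma^\pm(t,x)\le-(1-\beta_k)\le-\tfrac12\quad\text{a.e. on }\{t:p_\gamma(t,x)>0\}. \tag{3.7}$$

*Step 4. The distance from a removed point to $Tx$.* Let $\gamma$ have level $k$, and suppose that $\rho=p_\gamma(t_0,x)>0$. By (3.5), $\rho\le2r_k$. We show that $Tx\ne\emptyset$ and
$$dist(\gamma(t_0),Tx)\le\frac{\rho}{1-\beta_k}. \tag{3.8}$$

Assume that $\rho=p_\gamma^+(t_0,x)$. The other case is identical, with $t$ decreasing and $p^-$ in place of $p^+$. Increase $t$ from $t_0$. If $p_\gamma(t,x)$ vanishes somewhere on $[t_0,L_k]$, then by (3.7) its first zero occurs within length $\rho/(1-\beta_k)$. This proves (3.8) in that case.

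Otherwise, put $\rho_1=p_\gamma^+(L_k,x)>0$. By (3.7),
$$L_k-t_0\le\frac{\rho-\rho_1}{1-\beta_k}.$$
It is thus enough to find a point of $Tx$ within distance $\rho_1$ of $\gamma(L_k)$.

By (∗), there are an arc $\tilde\gamma$ of level $k+1$ and a parameter $|t_1|\le L_{k+1}/2$ such that $\tilde\gamma(t_1)=\gamma(L_k)$ and $\tilde\gamma'(t_1)=\gamma'(L_k)$. If $p_{\tilde\gamma}(t_1,x)\le0$, then $\gamma(L_k)\in Tx$. If not, then
$$\rho_1\ge p_{\tilde\gamma}^+(t_1,x)+r_k-3r_{k+1}\ge13r_{k+1}.$$
Continue along $\tilde\gamma$. By (3.5) and (3.7) at level $k+1$, we meet $Tx$ within length $8r_{k+1}\le\rho_1$. This happens before the end of $\tilde\gamma$, because $8r_{k+1}<L_{k+1}/2$. So (3.8) holds.

It follows that $Tx$ is always nonempty: either no $p_\gamma(t,x)$ is positive and $Tx=M$, or the argument above applies.

*Step 5. Verification of (i)–(iii).* If $x$ lies on an arc of level $k$, then (3.8) gives $d_T(x)\le4r_k$. Together with Step 3, this proves (iii).

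Let $x,x'\in\mathcal H$ and $h=\|x-x'\|$. Take $y\in Tx'\setminus Tx$, and write $y=\gamma(t_0)$ with $\gamma$ of level $k$ and $p_\gamma(t_0,x')\le0$. Then $\rho=p_\gamma(t_0,x)$ satisfies $0<\rho\le h$. By (3.1) and (3.8), $dist(y,Tx)\le(1+\varepsilon)h$. This proves (ii).

For (i), it is enough by symmetry to show that
$$dist(y,Tx)\le h+\omega\big(\min\{d_T(x),d_T(x')\}\big). \tag{3.9}$$
If $\beta_k=0$ or $h\ge2\rho$, then (3.8) gives $dist(y,Tx)\le h$. In the remaining case,
$$m>\lambda_k/8,\qquad h<4r_k=4L_k\lambda_k\le\lambda_k/25<m/2.$$
All values of $T$ lie in $M$, so both $d_T(x)$ and $d_T(x')$ are at least $m/2$. Moreover, $m/2>\lambda_k/16\ge N_kr_k/64$. Using (3.8) and Lemma 2.4(iii), we get
$$dist(y,Tx)\le\rho+2\beta_k\rho\le h+16mr_k\le h+\omega(m/2).$$
Since $\omega$ is nondecreasing, (3.9) follows. □

We next show that the divergence of $I(\omega)$ is necessary for any such example.

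**Theorem 3.2.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $\mathcal H$, and let $\omega$ be a gauge with $I(\omega)<\infty$. If $T:C\to CB(C)$ satisfies $(E_\omega)$ and has approximate fixed points, then $F(T)\ne\emptyset$.*

*Proof.* Suppose that $F(T)=\emptyset$. Translations and dilations preserve the hypotheses, so we may assume that $\|x\|\le1/8$ on $C$.

Extend $T$ to $\mathcal H$ by $Tx=T(P_Cx)$. Its values lie in $C$, so it still has no fixed point. If $y\in Tx$, then $d_T(P_Cx)\le\|P_Cx-y\|\le\|x-y\|$. Hence
$$dist(y,Tx')\le\|x'-x\|+\omega(\|y-x\|),\qquad x,x'\in\mathcal H,\ y\in Tx. \tag{3.10}$$
By (3.10) and the closedness of the values, it is enough for a contradiction to find sequences such that
$$y_j\in Tx_j,\qquad\|y_j-x_j\|\to0,\qquad\{x_j\}\text{ converges in norm}. \tag{3.11}$$

*Step 1. A potential.* Put $\bar\omega(t)=\omega(t)+t^3$ and $A=6\cdot10^4$. Since $I(\bar\omega)<\infty$, there is $\tau\in(0,1/16]$ with $A\int_0^{2\tau}\bar\omega(s)^2s^{-5}ds\le1$. For $t>0$, define
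$$g(t)=\frac t\tau+A\int_0^{2\tau}\min\left\{\frac ts,1\right\}\frac{\bar\omega(s)^2}{s^5}\,ds .$$
This function is concave, and $g(0+)=0$ by dominated convergence. For $0<t\le\tau$, put
$$\sigma(t)=tg'(t)=\frac t\tau+At\int_t^{2\tau}\frac{\bar\omega(s)^2}{s^6}\,ds.$$
Since $\bar\omega$ is nondecreasing and $\int_t^{2t}s^{-6}ds\ge t^{-5}/6$,
$$\frac t\tau\le\sigma(t)\le g(t)\le2,\qquad\frac{\bar\omega(t)}{t^2}\le\frac{\sqrt{\sigma(t)}}{100}. \tag{3.12}$$

Let $G=\{(x,y):y\in Tx,\ \|y-x\|\le\tau\}$. For $(x,y)\in G$, write $\delta=\|y-x\|>0$ and $\nu=(y-x)/\delta$. By Lemma 2.2, there is $u$ with $\|u\|\le1/16$ such that the potential
$$\Phi(x,y)=\tfrac12\|p\|^2+g(\delta),\qquad p=u-x+\nu,$$
has the following property: *the vectors $p$ converge in norm along every minimizing sequence in $G$.*

On $G$ we have $\|x-u\|\le1/4$. So we can write
$$p=\alpha\nu+b,\qquad b\perp\nu,\qquad\tfrac34\le\alpha\le\|p\|\le\tfrac54,\qquad\|b\|\le\tfrac14.$$
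Thus $\Phi\ge9/32+\delta/\tau$. Since $T$ has approximate fixed points, $\Phi_*:=\inf_G\Phi\le25/32$. It follows that
$$\Phi(x,y)\le\Phi_*+\tfrac14\quad\Longrightarrow\quad\delta\le\tfrac34\tau. \tag{3.13}$$
Finally, put $Q(x,y)=\|b\|^2+\sigma(\delta)$.

*Step 2. A descent step.* We claim that for each $(x,y)\in G$ with $\delta\le3\tau/4$ there is $(x',y')\in G$ such that
$$\|x'-x\|\le\delta,\qquad\Phi(x',y')\le\Phi(x,y)-\tfrac1{50}\,\delta\,Q(x,y). \tag{3.14}$$

Write $\sigma=\sigma(\delta)$, $Q=Q(x,y)$ and $\epsilon=\bar\omega(\delta)/\delta^2$. Set
$$v=b+\sigma\nu,\qquad\xi=\delta v/20,\qquad x'=x+\xi.$$
By (3.12), $\|v\|\le2.1$, $\|v\|^2\le2Q$ and $\epsilon\le\sqrt Q/100$. In particular, $\|\xi\|\le\delta$.

Since $\bar\omega(\delta)>\omega(\delta)$, (3.10) gives $y'\in Tx'$ with $\|y'-y\|\le\|\xi\|+\epsilon\delta^2$. Define $e$ by $y'-x'=\delta(\nu+e)$. Then
$$\|e+v/20\|\le\|v\|/20+\epsilon\delta.$$
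This implies $\|e\|\le\|v\|/10+\epsilon\delta<1/4$, so $(x',y')\in G$. Squaring the same inequality gives
$$\langle v,e\rangle+10\|e\|^2\le\|v\|\epsilon\delta+10\epsilon^2\delta^2. \tag{3.15}$$

Use primes for the quantities attached to $(x',y')$, so that $p'=p+(\nu'-\nu)-\xi$. Lemma 2.3 gives
$$\begin{aligned}
\tfrac12\|p'\|^2-\tfrac12\|p\|^2&\le\langle p,\nu'-\nu\rangle-\langle p,\xi\rangle+\|\nu'-\nu\|^2+\|\xi\|^2\\
&\le\langle b,e\rangle+\left(\tfrac{25}8+4\right)\|e\|^2-\langle p,\xi\rangle+\|\xi\|^2 .
\end{aligned}$$
By the concavity of $g$ and the same lemma,
$$g(\delta')-g(\delta)\le\sigma\,(\|\nu+e\|-1)\le\sigma\langle\nu,e\rangle+\|e\|^2.$$
Also
$$\langle p,\xi\rangle=\tfrac\delta{20}(\|b\|^2+\alpha\sigma)\ge\tfrac3{80}\delta Q.$$
Combining these estimates with (3.15) and $\delta\le1/16$, we obtain
$$\begin{aligned}
\Phi(x',y')-\Phi(x,y)&\le\langle v,e\rangle+9\|e\|^2+\|\xi\|^2-\tfrac3{80}\delta Q\\
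&\le\left(\frac{\sqrt2}{100}+\frac1{16000}+\frac1{3200}-\frac3{80}\right)\delta Q\le-\frac{\delta Q}{50}.
\end{aligned}$$
This proves (3.14).

*Step 3. Conclusion.* Fix $\eta\in(0,1/4]$ and start from a pair in $G$ with $\Phi\le\Phi_*+\eta$. By (3.13), the descent step can be repeated indefinitely. The resulting pairs $(x_j,y_j)$ satisfy
$$\Phi(x_j,y_j)\le\Phi_*+\eta,\qquad\|x_{j+1}-x_j\|\le\delta_j,\qquad\sum_j\delta_jQ(x_j,y_j)<\infty.$$
If $\sum_j\delta_j<\infty$, then (3.11) holds, which is impossible. Hence $\liminf_jQ(x_j,y_j)=0$.

Since $\eta$ was arbitrary, there is a minimizing sequence, again denoted by $(x_j,y_j)$, along which $Q\to0$. Then $b_j\to0$, and $\delta_j\to0$ by (3.12). By the choice of $u$, the vectors $p_j=\alpha_j\nu_j+b_j$ converge to some $p_*$.

As $\alpha_j\ge3/4$, we have $p_*\ne0$ and $\nu_j\to p_*/\|p_*\|$. Therefore $x_j=u+\nu_j-p_j$ converges in norm. This is (3.11), and the proof is complete. □

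Combining the two theorems gives the integral test.

**Corollary 3.3.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space and let $\omega$ be a gauge. The following are equivalent.*

(i) $I(\omega)<\infty$.

(ii) *For every nonempty bounded closed convex $C\subset\mathcal H$, every $T:C\to CB(C)$ that satisfies $(E_\omega)$ and has approximate fixed points has a fixed point.*

(iii) *The assertion in* (ii) *holds for Lipschitz mappings of the closed unit ball.*

*For $\omega(t)=\mu t^p$ with $\mu>0$ and $p\ge1$, these statements hold exactly when $p>2$. For $\omega(t)=\mu t^2\log^{-a}(e+1/t)$ with $\mu>0$ and $a\ge0$, they hold exactly when $a>1/2$.*

If the gauge is small at all scales, approximate fixed points exist automatically.

**Corollary 3.4.** *Let $C\subset\mathcal H$ be closed and convex, with diameter $D\in(0,\infty)$. Let $\omega$ be a gauge with $\omega(t)\le t^2/(10D)$ on $[0,D]$. Then every $T:C\to CB(C)$ satisfying $(E_\omega)$ has approximate fixed points. If also $I(\omega)<\infty$, then $F(T)\ne\emptyset$.*

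*Proof.* We use the usual anchored iteration. We may assume that $F(T)=\emptyset$. Take $x_0\in C$ and $y_0\in Tx_0$, and put $\delta=\|y_0-x_0\|$ and $s=\delta/(2D)$. Inductively, let $x_{n+1}=sx_0+(1-s)y_n$ and $h_n=\|x_{n+1}-x_n\|$, and choose $y_{n+1}\in Tx_{n+1}$ with
$$\|y_{n+1}-y_n\|\le h_n+\frac{\|y_n-x_n\|^2}{10D}+\frac{s\delta}{100}.$$
We have $h_0\le\delta$ and $\|y_n-x_n\|\le h_n+\delta/2$. If $h_n\le\delta$, then
$$h_{n+1}\le(1-s)h_n+0.46\,s\delta\le\delta.$$
Hence $\limsup_nh_n\le0.46\,\delta$, and so $\inf_Cd_T\le0.96\,\delta$. Since $\delta$ can be taken arbitrarily close to $\inf_Cd_T$, this infimum is zero. The last assertion follows from Theorem 3.2. □

This corollary includes the nonexpansive case $\omega=0$. On the unit ball, it also shows that every closed-valued self-mapping satisfying $(E_\omega)$ with $\omega(t)=\frac1{20}t^2\log^{-1/2}(e+1/t)$ has approximate fixed points. In infinite dimensions, Theorem 3.1 shows that some of these mappings have no fixed point.

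## 4. Application

We now turn to the scheme of [16, Theorem 4.1]. Let $C=B$ be the closed unit ball, and let $e_0$ be a unit vector. In the notation of that theorem, take
$$m=1,\qquad F=0,\qquad h\equiv e_0,\qquad\mathcal A=\tfrac12I,\qquad k=\gamma=\bar\gamma=\tfrac12 .$$
These choices satisfy its hypotheses, and the scheme becomes
$$x_{n+1}=\frac{\theta_n}2e_0+\left(1-\frac{\theta_n}2\right)\big(\alpha_nx_n+(1-\alpha_n)u_n\big),\qquad u_n\in Tx_n. \tag{4.1}$$
The conditions on the parameters are
$$\theta_n\in(0,1),\qquad\theta_n\to0,\qquad\sum_n\theta_n=\infty,\qquad0<\inf_n\alpha_n\le\sup_n\alpha_n<1. \tag{4.2}$$
If $T:B\to CB(B)$ satisfies condition (E) and $F(T)=T0=\{0\}$, that theorem asserts that $x_n\to0$. This fails even for the zero gauge.

**Theorem 4.1.** *Let $\mathcal H$ be infinite-dimensional. There is a nonexpansive $T:B\to CB(B)$, whose values are balls and for which $F(T)=T0=\{0\}$, with the following property. Whenever (4.2) holds and $\theta_n\le(1-\alpha_n)/10$ for all $n$, one can choose $x_0\in B$ and $u_n\in Tx_n$ so that (4.1) gives $x_n\rightharpoonup e_0/4\notin F(T)$.*

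*Proof.* Extend $e_0$ to an orthonormal sequence $e_0,e_1,\dots$, and let $S$ be the unit sphere of the closed span of $e_1,e_2,\dots$. For $c\in S$, put $\eta(c)=\sum_{j\ge1}2^{-j}\langle c,e_j\rangle^2\in(0,1/2]$. Define
$$\rho(x)=\sup_{c\in S}\,(1-\eta(c))\frac{|\langle x,e_0+c\rangle|}{\sqrt2},\qquad Tx=\rho(x)B.$$
The function $\rho$ is a seminorm with $\rho(x)\le\|x\|$. So $T$ is a nonexpansive self-mapping of $B$, and $T0=\{0\}$.

If $\rho(x)=\|x\|=1$, there are $c_i\in S$ such that $\eta(c_i)\to0$ and $(e_0+c_i)/\sqrt2$ converges to $x$ or to $-x$. The limit $c\in S$ of $\{c_i\}$ would satisfy $\eta(c)=0$, which is impossible. Thus $F(T)=\{0\}$.

Put $t_n=\theta_n/2$. Choose $0=m_1<m_2<\cdots$ with $\sum_{m_i\le n<m_{i+1}}t_n\ge\pi/2$. Then choose $1\le j_1<j_2<\cdots$ with $2^{-j_i}\le t_n/2$ for all $n\le m_{i+1}$. For $m_i\le n\le m_{i+1}$, let $c_n$ move along the quarter circle from $e_{j_i}$ to $e_{j_{i+1}}$, with $\|c_{n+1}-c_n\|\le t_n$. Then $c_n\rightharpoonup0$ and $\eta(c_n)\le t_n/2$.

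Define
$$x_n=\frac{e_0+c_n}4,\qquad v_n=x_n-e_0+\frac{x_{n+1}-x_n}{t_n},\qquad\beta_n=\frac{t_n}{(1-t_n)(1-\alpha_n)},$$
and $u_n=x_n+\beta_nv_n$. Substitution shows that the recursion in (4.1) holds, and clearly $x_n\rightharpoonup e_0/4$.

It remains to check that $u_n\in Tx_n$. We have $\|x_n\|^2=1/8$ for all $n$, so $\langle x_n,x_{n+1}-x_n\rangle\le0$ and $\langle x_n,v_n\rangle\le-1/8$. Also $\|v_n\|^2\le(\sqrt{10}+1)^2/16\le5/4$ and $t_n\le\beta_n\le1/10$. Hence
$$\|u_n\|^2\le\tfrac18-\tfrac14\beta_n+\tfrac54\beta_n^2\le(1-\beta_n)\|x_n\|^2.$$
Consequently,
$$\|u_n\|\le(1-t_n/2)\|x_n\|\le(1-\eta(c_n))\|x_n\|\le\rho(x_n).\qquad\square$$

For instance, the theorem applies to $\alpha_n=1/2$ and $\theta_n=1/(n+20)$.

*Remark 4.2.* Theorem 4.1 shows that $K(C)$ cannot be replaced by $CB(C)$ in [16, Theorem 3.1], and that [16, Theorem 4.1] does not hold as stated. It does not contradict the compact-valued result. For a different, projection-type method that avoids demiclosedness in the single-valued setting, see [4].

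*Remark 4.3.* The values in Theorem 3.1 are not convex, and we do not determine the threshold for existence among convex-valued mappings. The proof of Theorem 3.2 uses only that $\omega$ is nondecreasing and $I(\omega)<\infty$. The monotonicity of $\omega(t)/t$ is used for the counterexample, through Lemma 2.4.
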